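\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{xspace}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\Swap}{\ensuremath{\mathtt{swap}}\xspace}
\newcommand{\TAS}{\mathtt{TAS}}
\newcommand{\Sweep}{\mathtt{sweep}}
\newcommand{\Test}{\mathtt{test}}
\newcommand{\Top}{\mathtt{top}}
\newcommand{\Post}{\mathtt{post}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\note}{\mathsf{note}}
\newcommand{\clock}{\mathsf{clock}}
\newcommand{\stamp}{\mathsf{stamp}}
\newcommand{\wit}{\mathsf{witness}}
\newcommand{\won}{\mathit{won}}
\DeclareMathOperator{\lane}{lane}
\DeclareMathOperator{\parent}{parent}
\DeclareMathOperator{\nxt}{next}

\SetKw{Break}{break}
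\SetKw{True}{true}
\SetKw{KwOr}{or}
\SetKwFor{Procedure}{procedure}{}{end procedure}
\DontPrintSemicolon

\title{Deterministic long-lived swap from test-and-sets\\ takes $\Theta(n)$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a deterministic, wait-free, linearizable, long-lived \Swap
object for $n$ processes, built from test-and-set bits and unbounded
registers, has optimal worst-case step complexity $\Theta(n)$. The lower
bound holds even if fetch-and-add objects, max registers, and snapshots
are available at unit cost. It becomes $\Omega(\min(n,\log m))$ if the
object is limited to $m$ operations, and $\Omega(\min(n,k))$ if it is
instead limited to $k$ values. We also implement a $k$-valued \Swap
object from unbounded max registers and test-and-set bits in $O(k^4)$
steps, independent of the number of processes. Both of our
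implementations use unboundedly many base objects.
\end{abstract}

\section{Introduction}

The operation $\Swap(v)$ stores $v$ in a shared object and returns the
value that it replaces. Like test-and-set and fetch-and-add, it has
consensus number two~\cite{Herlihy1991}, and Afek, Weisberger, and
Weisman~\cite{AfekWW1993} showed how to implement it from test-and-set
bits and registers. Aspnes~\cite{Aspnes2012} found that three steps are
enough if the object holds a single bit and a max
register~\cite{AspnesAC2012} is available. He contrasted this with the
$\Theta(n\log n)$ steps that the general construction can take even when
each process swaps only once. He asked whether general \Swap can be made
cheaper, and whether three-valued \Swap is as easy as two-valued \Swap.

We answer both questions for the worst-case cost of deterministic,
long-lived implementations with no limit on space. General \Swap can be
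done in $10n$ steps from test-and-set bits and registers. For $n\ge3$ it
requires more than $n/2$ steps, even with fetch-and-add objects, max
registers, and snapshots of unbounded size. Given max registers,
three-valued \Swap takes a constant number of steps. More generally, the
cost of $k$-valued \Swap from registers, max registers, and test-and-set
bits lies between $\Omega(\min(n,k))$ and $O(\min(n,k^4))$. The lower
bound also gives $\Omega(\min(n,\log m))$ steps for a general \Swap object
limited to $m$ operations, and $\Omega(\log n)$ for a one-shot object.

The lower bound is the main result. Linear bounds of this kind are
usually proved against all historyless base objects, as in the bound of
Jayanti, Tan, and Toueg for fetch-and-add~\cite{JayantiTT2000} and the
recent tight bound for queues~\cite{DhulipalaKZ2026}. No such argument
can work here, because \Swap is itself historyless. The only earlier
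approach we know of goes through mutual exclusion~\cite{AttiyaHW2008}. It
gives a logarithmic bound and does not apply once fetch-and-add is
allowed. Together with~\cite{JayantiTT2000}, our result shows that
although fetch-and-add and \Swap can implement each other with the help of
registers, each direction needs a linear number of steps.

The idea is as follows. When the inputs are distinct, the responses link
the operations into a path. The outcome of a race on a test-and-set or
fetch-and-add object is known to only two processes, and changing two
responses can only exchange two segments of the path. Real-time order
forces one of these segments to be a single operation, which moves to the
very end. So the loser of the race cannot take effect, whatever anyone
else does, while the two racers are suspended. The other $n-2$ processes
still see a working \Swap object, in which the adversary can produce a
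second loser. It then races the two losers, and one of them loses again.
Each level of this recursion uses two processes and forces one more step.

We find races with the critical-configuration argument
of~\cite{FischerLP1985,Herlihy1991}. This argument has been applied to
the order of operations before, to rule out implementations that are
help-free~\cite{CensorHillelPT2015} or strongly
linearizable~\cite{AttiyaCE2025}; we assume neither property. Our
algorithms build on the \Swap object of Afek, Morrison, and
Wertheim~\cite{AfekMW2011}. From it we take the idea that operations
capture nodes of an infinite ordered tree, with newer operations deeper,
and then search for their predecessors using test-and-set. The idea that
operations with equal inputs can share a node is from~\cite{Aspnes2012}.
What we add are a search and retry rules that give the stated step
bounds.

\section{Model}

There are $n$ asynchronous processes, which communicate through atomic
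base objects. Processes and base objects are deterministic. An execution
is a sequence of \concept{events} chosen by an adversary. An event is
either the invocation of an operation, which touches no base object, or a
\concept{step}, which applies one operation to one base object. Without
loss of generality, each operation takes at least one step and returns as
part of its last step. An execution is \concept{quiescent} if all of its
operations have returned.

Implementations must be \concept{linearizable}~\cite{HerlihyW1990}: the
finished operations and some of the pending ones can be arranged in a
correct sequential execution that respects real-time order. The
\concept{step complexity} is the largest number of steps taken by any
operation, so an implementation with finite step complexity is
\concept{wait-free}. Objects are \concept{long-lived}, allowing any
number of operations, unless we say otherwise. A \concept{general} \Swap
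object has an infinite set of values.

A \concept{test-and-set} bit starts at $0$, and $\TAS$ changes it to $1$
and reports its old value. A \concept{max register} holds a non-negative
integer, initially $0$; it can be read, and a write takes effect only if
it increases the value. We do not limit the number or size of base
objects.

Two operations on a base object \concept{commute} in a given state if
applying them in either order leads to the same state. Their responses
may depend on the order. An operation $g$ \concept{erases} $f$ if
applying $f$ and then $g$ leads to the same state, and the same response
to $g$, as applying $g$ alone. An object is \concept{order-blind} if, in
every state, any two operations commute or one erases the other.

A read commutes with everything, and an ordinary write erases everything.
Registers, test-and-set bits, and fetch-and-add objects are therefore
order-blind, even if they can also be read and written. So are max
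registers, counters, and snapshots. A one-bit \Swap object is
order-blind too, but a three-valued one is not.

\section{Lower bound}
\label{section-lower}

\begin{theorem}
\label{theorem-lower}
Let $n\ge3$ and $m\ge6$. Consider a deterministic $n$-process
implementation of general \Swap from order-blind objects. Suppose that
every execution with at most $m$ operations is linearizable, and that each
operation in such an execution takes at most $T$ steps. Then
$T>\min(n/2,\log_6 m)$. In particular, a long-lived implementation has
step complexity greater than $n/2$.
\end{theorem}

Fix an integer $T\ge1$. We will apply induction to a subset of the
processes starting in the middle of an execution, so we need a definition
that allows this. A \concept{system} is a set of idle processes and
order-blind base objects in given states, together with an initial value
for the \Swap object. Each process has a fixed infinite sequence of \Swap
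operations to perform. All inputs differ from each other and from the
initial value. The \concept{size} of an execution is its number of
operations. A system has \concept{capacity} $m$ if, among executions of
size at most $m$, every operation returns within $T$ steps and every
quiescent execution is linearizable. All executions below stay within
capacity.

Since inputs are distinct, each response identifies the preceding
operation. A quiescent execution thus has a unique linearization, and this
is a prefix of the linearization of any quiescent extension. Two
quiescent executions \concept{disagree} on a pair of operations if their
linearizations order the pair differently.

\subsection{Twins and forks}

Two executions are \concept{twins} if they contain the same operations and
there are two \concept{exceptional} operations, the last operations of two
different processes, such that:
\begin{itemize}
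\item every other operation has returned, with the same response in both
executions; and
\item every base object and every other process ends in the same state in
both executions.
\end{itemize}
The other processes are \concept{outside} processes. They behave
identically after either twin. The \concept{completion} of a twin lets
the exceptional operations finish, one at a time in a fixed order. The
\concept{closing} of a twin first lets an outside process, the same for
both twins, perform one new operation alone, and then takes the
completion.

\begin{lemma}
\label{lemma-blocks}
Consider two quiescent executions with the same operations.
\begin{enumerate}
\item[(a)] If all operations but one have the same responses in both, the
linearizations are equal.
\item[(b)] If all operations but $a$ and $b$ have the same responses and
the linearizations differ, then they are $XAB$ and $XBA$, where block $A$
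starts with $a$ and block $B$ starts with $b$. Any pair on which they
disagree has one member in $A$ and one in $B$.
\item[(c)] If the executions in (b) are the closings of twins with
exceptional operations $a$ and $b$, then $A$ or $B$ is a single operation.
So if the closings disagree on a pair, a member of that pair is last in
one of the linearizations.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut each linearization just before each operation whose response may
differ. Every other operation has the same predecessor in both, so we get
the same blocks, including the same (possibly empty) first block $X$. One
more block can be placed in only one way, and two more in only two ways.
This gives (a) and (b).

For (c), the operation $z$ added by the closing starts after all other
non-exceptional operations have returned, so it is the last
non-exceptional operation in both linearizations. If neither $A$ nor $B$
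were a single operation, then $z$ would be the last element of both.
\end{proof}

A pair of operations is \concept{$j$-ripe} in an execution if both have
been invoked, and each has either returned or taken at least $j$ steps. A
\concept{$j$-fork} consists of twins and a pair that is $j$-ripe in both,
such that the completions of the twins disagree on the pair. The members
of the pair need not be the exceptional operations.

\begin{lemma}
\label{lemma-race}
Suppose a pair is $j$-ripe in $D$, and $D$ has two quiescent extensions
that disagree on it. Suppose these extensions together contain at most
$s$ operations, and the system has capacity $s$. Then there is a
$(j+1)$-fork for this pair of size at most $s$. Both twins extend $D$,
and in both, each exceptional operation has an event after $D$.
\end{lemma}
\begin{proof}
The extensions of $D$ that use only these operations form a finite tree.
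Its leaves are quiescent, and both orders of the pair occur among them.
Let $C$ be a deepest node with both orders among the leaves below it.
Then there are events $e$ and $f$, of different processes $p$ and $q$,
such that all leaves below $Ce$ have one order and all leaves below $Cf$
have the other. The same holds for all quiescent nodes below them.

Suppose that $e$ and $f$ are steps on the same object and $f$ erases $e$.
Then $Cf$ and $Cef$ differ only to $p$. In both, let the other processes
finish their current operations in the same way, and then let $p$ finish
its own. By Lemma~\ref{lemma-blocks}(a) the results have the same
linearization, a contradiction. Similarly, $e$ does not erase $f$.

In every remaining case, $Cef$ and $Cfe$ leave the base objects in the
same states. Let all processes other than $p$ and $q$ finish their
current operations. This gives twins whose completions disagree on the
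pair. A member of the pair that is not exceptional has returned. One
that is exceptional was invoked in $D$, so its event $e$ or $f$ is a
further step. The pair is therefore $(j+1)$-ripe.
\end{proof}

In a $T$-fork, both members of the pair have returned. We show next that
this is too late for their order to be in doubt.

\begin{lemma}
\label{lemma-late}
A system with at least three processes and capacity $s+T+1$ has no
$T$-fork of size at most $s$.
\end{lemma}
\begin{proof}
Suppose there is one. Both members of its pair return before the
operation added by the closing starts, so neither can be linearized last
in a closing. By Lemma~\ref{lemma-blocks}(c), the closings agree on the
pair. The completions do not. Hence for one twin $D$, the completion and
the closing of $D$ disagree. Lemma~\ref{lemma-race} gives a new $T$-fork
that extends $D$ and has at most one more operation.

By Lemma~\ref{lemma-blocks}(b), each new exceptional operation starts a
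block that contains a member of the pair. That member has returned in
$D$, so the exceptional operation was invoked in $D$. It also has an
event after $D$, so it is pending in $D$. The new exceptional operations
are therefore the old ones, and each has taken another step. Repeating
this argument $T+1$ times stays within capacity and makes them take more
than $T$ steps, a contradiction.
\end{proof}

\subsection{Racing two losers}

Let $m_1=2$ and $m_{j+1}=6m_j+8$, so that $m_j=(3\cdot6^j-8)/5$.

\begin{lemma}
\label{lemma-induction}
For $j\ge1$, every system with at least $2j$ processes and capacity $m_j$
has a $j$-fork of size at most $m_j$.
\end{lemma}
\begin{proof}
For $j=1$, let two processes invoke their first operations. Whichever one
runs alone first returns the initial value, so Lemma~\ref{lemma-race}
applies to this $0$-ripe pair.

Now take a system with at least $2j+2$ processes and capacity $m_{j+1}$.
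Write $N=3m_j+4$, so that $m_{j+1}=2N$. By Lemma~\ref{lemma-race}, we are
done unless the following holds.
\begin{quote}
$(*)$ If a pair is $j$-ripe in an execution, then all quiescent extensions
of that execution of size at most $N$ agree on the pair.
\end{quote}
We assume $(*)$ and derive a contradiction.

\emph{The first loser.}
By induction, there is a $j$-fork of size at most $m_j$. An
\concept{outside run} is a sequence of events of its outside processes
that leaves them all idle. Appending an outside run to both twins gives
twins again. We name the exceptional operations $a$ and $b$ according to
two cases.
\begin{enumerate}
\item After some outside run with at most $m_j+2$ operations, possibly
none, a non-exceptional operation has returned the input of an exceptional
operation. Append this run, and let $a$ be that exceptional operation.
\item There is no such run. Choose the names arbitrarily.
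\end{enumerate}
In either case, then append one more outside operation $z_0$, running
alone. Call the resulting twins $E$ and $E'$. Their size is at most
$2m_j+3$.

Let $H$ be any further outside run with at most $m_j$ operations. The
closings of $EH$ and $E'H$ have size at most $N$, so by $(*)$ they still
disagree on the pair of the fork. Apply Lemma~\ref{lemma-blocks}. In
case~1, block $A$ has at least two operations, so $B$ is just $b$. In
case~2, both blocks are single operations, since only $m_j+2$ or fewer
operations have been added to the fork. In both cases the linearizations
are $XAb$ and $XbA$, and $b$ is a member of the pair. By $(*)$, the twin
that puts $b$ after the other member is the same for all $H$. Say it is
$E$. Then \emph{for every such $H$, the linearization of the closing of
$EH$ ends with $b$.}

\emph{A smaller system.}
In this linearization, the operations of $H$ appear consecutively just
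after $z_0$. Indeed, they follow $z_0$ in real time, and every other
non-exceptional operation precedes $z_0$ or follows all of $H$ in real
time. The operation $b$ is last. The operation $a$ precedes $z_0$ in
case~1, and follows all non-exceptional operations in case~2.

It follows that the outside processes, started at the end of $E$, form a
system of capacity $m_j$ whose initial value is the input of $z_0$. The
linearization of $H$ in this system is the segment just described. There
are at least $2j$ outside processes, so by induction this system has a
$j$-fork of size at most $m_j$. Let $G$ and $G'$ be its twins and
$\{c,d\}$ its pair.

\emph{The race.}
Return to the full system, and extend $EG$ and $EG'$ in two ways. All
four extensions have size at most $N$.

First, let $H$ and $H'$ be the completions of $G$ and $G'$, and take the
closings of $EH$ and $EH'$ as above. These disagree on $\{c,d\}$, and
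both linearizations end with $b$.

Second, let $a$ and $b$ finish immediately after $EG$ and after $EG'$.
Their processes cannot distinguish these executions, so the results are
twins whose exceptional operations are those of $G$ and $G'$. Take their
closings. The pair $\{c,d\}$ is $j$-ripe in $EG$ and in $EG'$, so by
$(*)$ each closing orders it as the corresponding first extension does.
These closings therefore disagree on $\{c,d\}$. By
Lemma~\ref{lemma-blocks}(c), one of their linearizations ends with $c$ or
$d$. By symmetry, suppose that the one extending $EG$ ends with $c$.

Now $EG$ has one quiescent extension in which $b$ is last and another in
which $c$ is last. But $\{b,c\}$ is $j$-ripe in $EG$, contradicting
$(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-lower}]
Suppose $n\ge2T$ and $m\ge6^T$. Giving the operations distinct inputs
makes the implementation a system of capacity $6^T\ge m_T+T+1$.
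Lemma~\ref{lemma-induction} gives a $T$-fork of size at most $m_T$, which
Lemma~\ref{lemma-late} forbids.
\end{proof}

Although the proof uses distinct inputs and repeated operations, it has
consequences for objects that allow neither.

\begin{corollary}
\label{corollary-restricted}
For deterministic $n$-process implementations from order-blind objects,
long-lived $k$-valued \Swap has step complexity $\Omega(\min(n,k))$, and
one-shot general \Swap has step complexity $\Omega(\log n)$.
\end{corollary}
\begin{proof}
For the first claim, we may assume that $n'=\min(n,k-1)$ is at least $3$.
We build general \Swap for $n'$ processes by passing buffers around, as in
the queue locks of~\cite{Craig1993,MagnussonLH1994}. Use $n'+1$ of the
$k$ values as names of registers. Each process starts with one name. The
$k$-valued object starts with the remaining name, whose register holds the
initial value. To perform $\Swap(v)$, a process writes $v$ to its
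register, swaps in its name, keeps the name that it receives, and returns
the contents of that register. Each name always has exactly one holder,
so this is linearizable at the inner \Swap. It adds two steps, so
Theorem~\ref{theorem-lower} shows that the $k$-valued object needs more
than $n'/2-2$.

For the second claim, form $g=\lceil\log_2 n\rceil$ groups of
$\lfloor n/g\rfloor$ processes. Treat each group as a single process that
uses a new member for each operation, and apply
Theorem~\ref{theorem-lower} with $g$ processes and $m=\lfloor n/g\rfloor$.
\end{proof}

\section{Implementations}
\label{section-implementations}

Both implementations assign operations to slots in a fixed total order.
We describe the common part first, and then give each algorithm with its
step complexity. Linearizability is proved in
Section~\ref{section-linearizability}.

\subsection{Slots}

A \concept{position} is a sequence $x=(x_1,x_2,\dots)$ of non-negative
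integers, finitely many of them nonzero. Positions are ordered
lexicographically, and we omit trailing zeros. A \concept{slot} is a
nonzero position. The \concept{lane} of a slot $s$ is the index of its
last nonzero entry, and $\parent(s)$ is obtained by subtracting $1$ from
that entry. The smallest slot in lane $\ell$ that exceeds $x$ is
\[
\nxt_\ell(x)=(x_1,\dots,x_{\ell-1},x_\ell+1).
\]

Each slot $s$ has a test-and-set bit $t[s]$. An operation
\concept{claims} $s$ by applying $\TAS$ to this bit, and \concept{owns}
$s$ if the claim returns $0$. The position $0$ represents the initial
value and counts as owned from the start. An operation that owns $s$ makes
no more claims, and finds its predecessor by running
Algorithm~\ref{alg-sweep} once.

\begin{algorithm}
\Procedure{$\Sweep(s)$}{
  $y\leftarrow\parent(s)$\;
  \For{$i\leftarrow\lane(s)+1,\ \lane(s)+2,\ \dots$}{
    \While{$\Test(\nxt_i(y))$}{
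      $y\leftarrow\nxt_i(y)$\;
    }
  }
  \Return $y$\;
}
\caption{Finding the preceding owned position}
\label{alg-sweep}
\end{algorithm}

A call $\Test(z)$ either \concept{probes} $z$, answering true if
$\TAS(t[z])=1$, or takes a \concept{shortcut} that does not touch $t[z]$.
A probe never confers ownership. In both implementations, all tests beyond
some lane known to the caller are shortcuts that answer false, and the loop
stops at that lane. Every slot tested by $\Sweep(s)$ is smaller than $s$
and has a larger lane.

We will check two conditions for each implementation.
\begin{enumerate}
\item[(C1)] Every claim is on a slot $\nxt_\ell(x)$ where $x$ is already
owned.
\item[(C2)] A shortcut answers true only for a slot that is already owned,
and false only for a slot that is never owned.
\end{enumerate}

\begin{lemma}
\label{lemma-sweep}
Assume (C1) and (C2), and let $O$ be the set of positions owned at the end
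of a finite execution. Then each test of a slot $z$ answers true if and
only if $z\in O$, and each finished $\Sweep(s)$ returns the predecessor of
$s$ in $O$.
\end{lemma}
\begin{proof}
The parent of $\nxt_\ell(x)$ is $(x_1,\dots,x_\ell)$, which is reached
from $x$ by taking parents zero or more times. By (C1) and induction, the
parent of an owned slot is always owned.

Consider an ideal sweep from $s\in O$, in which tests are answered by
membership in $O$. Let $\ell=\lane(s)$. The positions in the interval
$[\parent(s),s)$ are those that agree with $\parent(s)$ in their first
$\ell$ entries. Since $O$ is closed under parents, the ideal sweep
maximizes one entry at a time over the members of $O$ in this interval.
It therefore ends at the predecessor $y$ of $s$. Any slot that it tests
in lane $i$ agrees with $y$ in its first $i-1$ entries.

No slot is tested by two ideal sweeps. For suppose that the sweep from
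$s'\in O$, in lane $\ell'\ge\ell$, shares a test with the sweep from $s$.
Then $\parent(s')$ agrees with $y$ in its first $\ell'$ entries, so
$s'=\nxt_{\ell'}(y)$. If $\ell'=\ell$, this says $s'=s$. If
$\ell'>\ell$, it gives $y<s'<s$, which is impossible.

Finally, suppose some actual test differs from membership in $O$, and take
the first one. By (C2) it is a probe. All sweeps have been ideal so far,
so no earlier probe has touched its bit. If its $\TAS$ returns $1$, an
earlier claim won the slot. If it returns $0$, no claim ever wins the
slot. Either way the answer is correct, a contradiction.
\end{proof}

\subsection{General swap}

Algorithm~\ref{alg-general} uses only registers and test-and-set bits.
Each operation gets a lane of its own, chosen like a ticket in the bakery
algorithm~\cite{Lamport1974}. Process $p$ keeps a record of the lanes and
slots of all its operations in a single-writer register $R[p]$, initially
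empty. To \concept{collect} $R$ is to read these $n$ registers one at a
time. Each slot $s$ has two registers, $\val[s]$ and $\note[s]$, and
$\val[0]$ holds the initial value. We say that Line~\ref{line-post}
\concept{posts} $s$.

\begin{algorithm}
\Procedure{$\Swap(v)$}{
  collect $R$; $\ell\leftarrow$ least positive integer congruent to $p$
  modulo $n$ that exceeds every lane seen\label{line-lane}\;
  add $(\ell,\bot)$ to $R[p]$\label{line-announce}\;
  collect $R$; $x\leftarrow$ largest slot seen, or $0$ if
  none\label{line-base}\;
  \While{\True}{
    $s\leftarrow\nxt_\ell(x)$; $\val[s]\leftarrow v$\;
    \lIf{$\TAS(t[s])=0$}{\Break}
    $x\leftarrow\note[s]$\;
  }
  replace $(\ell,\bot)$ by $(\ell,s)$ in $R[p]$\label{line-post}\;
  collect $R$; $V\leftarrow$ set of entries seen\;
  \Return $\val[\Sweep(s)]$\;
}
\Procedure{$\Test(z)$}{
  \If{$(\lane(z),\bot)\in V$}{
    $\note[z]\leftarrow s$\;
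    \Return $\TAS(t[z])=1$\;
  }
  \Return $(\lane(z),z)\in V$\;
}
\caption{General \Swap, code for process $p$}
\label{alg-general}
\end{algorithm}

No two operations use the same lane, so a claim on $s$ can lose only to a
probe. By then $\note[s]$ holds an owned slot that is larger than $s$ and
has a smaller lane. Thus $x$ is always owned, which gives (C1), and each
retry increases $x$.

For (C2), consider a shortcut for a slot $z$ in lane $i$. If $V$ lists a
slot for lane $i$, then that is the only slot ever owned in this lane. If
$V$ has no entry for lane $i$, then any operation using this lane executes
Line~\ref{line-announce} after the sweeping operation has posted $s$. It
sees $s$ in Line~\ref{line-base} and claims only slots larger than $s$, so
it never claims $z$.

\begin{lemma}
\label{lemma-general-steps}
Each operation of Algorithm~\ref{alg-general} takes at most $10n$ steps.
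\end{lemma}
\begin{proof}
The notes read by an operation $\sigma$ are increasing, so they are owned
by different operations. Let $\sigma'$ be one of these. Its lane is
smaller than that of $\sigma$, so it began before $\sigma$ executed
Line~\ref{line-announce}. Its slot is larger than any that $\sigma$ saw
in Line~\ref{line-base}, so it posted after $\sigma$ executed
Line~\ref{line-announce}. At most $n-1$ other operations were pending at
that moment. Hence $\sigma$ makes at most $n$ claims, costing at most $3n$
steps.

The set $V$ has at most $n-1$ entries of the form $(i,\bot)$. Each lane
has at most one owned slot, so by Lemma~\ref{lemma-sweep} there are at
most two probes in each of these lanes. The sweep therefore costs at most
$4(n-1)$ steps. The three collects, two writes to $R[p]$, and final read
cost $3n+3$ more.
\end{proof}

\subsection{Swap with $k$ values}

To remove the dependence on $n$, we use only $K=k^2$ lanes and let
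operations with equal inputs share them. For $0\le r,v<k$, lane $rk+v+1$
has \concept{rank} $r$ and \concept{value} $v$. Here $\val[s]$ denotes the
value of the lane of $s$ and needs no storage. As before, $\val[0]$ is the
initial value. Values that have gone unused for longer get smaller ranks,
where fewer operations can overtake them.

Pseudocode appears in Algorithm~\ref{alg-small}. Apart from the bits
$t[s]$, all shared objects are max registers. They are $\clock$,
$\stamp[v]$ for each value $v$, $\wit[v,c]$ for each value $v$ and integer
$c\ge1$, and $M[\pi]$ for each sequence $\pi$ of fewer than $K$
non-negative integers (trailing zeros are significant in $\pi$). A witness
register stores a slot encoded as a positive integer; we need only that a
read returns one of the slots written. The registers $M[\pi]$ form a tree
in the style of~\cite{AspnesAC2012}.

\begin{algorithm}
\Procedure{$\Top()$}{
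  \lFor{$i\leftarrow1,\dots,K$}{$x_i\leftarrow M[x_1,\dots,x_{i-1}]$}
  \Return $(x_1,\dots,x_K)$\;
}
\Procedure{$\Post(s)$}{
  $\ell\leftarrow\lane(s)$; $M[s_1,\dots,s_{\ell-1}]\leftarrow s_\ell$\;
}
\Procedure{$\Swap(v)$}{
  $\tau\leftarrow\clock+1$; $\clock\leftarrow\tau$\label{line-clock}\;
  \While{\True}{
    $x\leftarrow\Top()$\label{line-top}\;
    $c\leftarrow\clock$\;
    \lFor{$u\leftarrow0,\dots,k-1$}{$a[u]\leftarrow\stamp[u]$}
    \If{$a[v]\ge\tau$}{
      $s\leftarrow\wit[v,a[v]]$; $\Post(s)$; \Return $v$\label{line-share}\;
    }
    $r\leftarrow|\{u:a[u]<a[v]\}|$; $s\leftarrow\nxt_{rk+v+1}(x)$\;
    \If{$\Top()<s$\label{line-check}}{
      $\won\leftarrow(\TAS(t[s])=0)$\;
      \If{$\won$ \KwOr $\Top()<s$\label{line-recheck}}{
        $\wit[v,c]\leftarrow s$; $\stamp[v]\leftarrow c$;
        $\Post(s)$\label{line-publish}\;
        \lIf{$\won$}{\Return $\val[\Sweep(s)]$}
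        \Return $v$\;
      }
    }
  }
}
\caption{A \Swap object with values $0,\dots,k-1$}
\label{alg-small}
\end{algorithm}

Tests are answered as follows. On entering lane $i\le K$, the sweep reads
$h\leftarrow M[\pi]$ once, where $\pi=(y_1,\dots,y_{i-1})$. It answers
true for $(\pi,1),\dots,(\pi,h)$, probes $(\pi,h+1)$, and answers false
for $(\pi,h+2)$. In lanes beyond $K$ it answers false. A sweep thus takes
at most $2K$ steps.

The \concept{frontier} is the largest slot posted so far, or $0$ if there
is none.

\begin{lemma}
\label{lemma-top}
A call to $\Top$ returns $0$ or a posted slot, and its result is at least
the frontier at the start of the call. Every posted slot is already
owned. Conditions (C1) and (C2) hold.
\end{lemma}
\begin{proof}
If the result of $\Top$ is nonzero, its last nonzero entry was written by
a post of that same slot. Suppose $s$ was posted before the call. Then
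$M[s_1,\dots,s_{i-1}]\ge s_i$ for every $i\le K$; for $i<\lane(s)$ this is
because $s$ was built from an earlier result of $\Top$. So if the result
differs from $s$, it is larger at the first index where they differ.

Suppose an operation loses its claim on $s$ but passes
Line~\ref{line-recheck}. A probe of $s$ comes only after a larger slot has
been posted, so no probe preceded this claim. Hence an earlier claim won
$s$. This shows that every slot posted or written to a witness register is
owned, and (C1) follows.

For (C2), if $h>0$ then $(\pi,h)$ has been posted, so it is owned. By
(C1), so are the slots obtained from it by taking parents. To claim
$(\pi,h+2)$, an operation must read $h+1$ from $M[\pi]$ in
Line~\ref{line-top}. This happens after the sweep reads $h$, and so after
the sweep's own slot is posted. That slot exceeds $(\pi,h+2)$, so
Line~\ref{line-check} prevents the claim. Lanes beyond $K$ are never used.
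\end{proof}

\begin{lemma}
\label{lemma-small-steps}
Each operation of Algorithm~\ref{alg-small} takes $O(k^4)$ steps.
\end{lemma}
\begin{proof}
Call an iteration of the main loop an \concept{attempt}. An attempt takes
$O(k^2)$ steps, so it is enough to show that at most $2k^2+2k$ attempts of
an operation fail to return.

A post is \concept{effective} if it raises the frontier. The
\concept{source} of a post in Line~\ref{line-publish} is the attempt that
makes it. The source of a post in Line~\ref{line-share} is an attempt that
wrote the witness. In either case, if the source has input $u$ and read $c$
from the clock, then $\stamp[u]\ge c$ at the time of the post.

We need one observation. \emph{For any time $\theta$ and value $u$, at
most $k$ effective posts of value $u$ after $\theta$ have sources that
finished Line~\ref{line-top} before $\theta$.} To see this, let $f$ be
the frontier at time $\theta$. Such a post has a slot $s=\nxt_\ell(x)$
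with $x\le f<s$, so $s=\nxt_\ell(f)$. There are $k$ lanes of value $u$,
and no slot is posted effectively twice.

Fix an operation $\sigma$, which writes $\tau$ in Line~\ref{line-clock} at
time $\theta_0$. Call an effective post of value $u$ after $\theta_0$
\concept{stale} if its source read $a[u]<\tau$. There are at most $2k+1$
stale posts of each value $u$. Indeed, by the observation, at most $k$
effective posts of value $u$ after $\theta_0$ have sources that finished
Line~\ref{line-top} before $\theta_0$. Let $\theta_1$ be the time of the
first other one, if there is one. Its source read $c\ge\tau$, so
$\stamp[u]\ge\tau$ from then on. Any later stale post of value $u$ has a
source that finished Line~\ref{line-top} before $\theta_1$, and there are
at most $k$ of these.

Call a value $u$ \concept{old} while $\stamp[u]<\tau$. The set of old
values only shrinks, so it changes during at most $k$ attempts of $\sigma$.
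Consider a failed attempt during which this set is constant, of size $w$.
The input of $\sigma$ is old, so the attempt computes a slot $s$ in a lane
$\ell$ of rank at most $w-1$.

The frontier is below $s$ when the attempt starts. Since the attempt fails,
some post during it is the first of a slot $s'\ge s$. Write
$s'=\nxt_{\ell'}(x')$, where $x'$ is the position read by its source in
Line~\ref{line-top}. Then $x'<s$, so $x'$ is already smaller than $s$ in
its first $\ell$ entries. If $\ell'>\ell$, the same would be true of $s'$.
Hence $\ell'\le\ell$, and $s'$ has rank at most $w-1$.

Let $u$ be the value of $s'$. If its source had read $a[u]\ge\tau$, it
would have seen smaller stamps for all $w$ old values and chosen a rank of
at least $w$. So this post is stale. Attempts of $\sigma$ do not overlap,
so at most $k+k(2k+1)$ of them fail.
\end{proof}

\section{Linearizability}
\label{section-linearizability}

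One argument covers both algorithms. We group operations by slot, and put
the owner of each slot at the front of its group.

\begin{theorem}
\label{theorem-upper}
Algorithm~\ref{alg-general} is a linearizable implementation of general
\Swap for $n$ processes, from unbounded registers and test-and-set bits,
with step complexity at most $10n$. Algorithm~\ref{alg-small} is a
linearizable implementation of $k$-valued \Swap for any number of
processes, from unbounded max registers and test-and-set bits, with step
complexity $O(k^4)$.
\end{theorem}
\begin{proof}
The step bounds are Lemmas~\ref{lemma-general-steps}
and~\ref{lemma-small-steps}. Fix a finite execution of either algorithm.
Keep all finished operations and all pending operations that own a slot.
For each such operation $\sigma$, let $s(\sigma)$ be the final value of its
variable $s$. This slot is owned, and $\val[s(\sigma)]$ is the input of
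$\sigma$. Order the operations by $s(\sigma)$. Within a group, put the
owner first and the others in any order.

To check real-time order, we show that $s(\sigma)$ exceeds every slot
posted before $\sigma$ began. In Algorithm~\ref{alg-general}, this follows
from Line~\ref{line-base} and the fact that $x$ only increases. In
Algorithm~\ref{alg-small}, it follows from Line~\ref{line-top} and
Lemma~\ref{lemma-top}, unless $\sigma$ returns in Line~\ref{line-share}. In
that case, the attempt that wrote the witness read a clock value of at
least $\tau$, and so did this after $\sigma$ read $\tau-1$. It then passed
Line~\ref{line-check}, which gives the same conclusion. Every operation
posts its slot before returning. So if $\sigma_1$ returns before
$\sigma_2$ begins, then $s(\sigma_1)<s(\sigma_2)$.

It remains to check the responses. An operation that is not an owner
follows one with the same input, and it returns that input. A finished
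owner of $s$ returns $\val[y]$, where $y$ is the preceding owned position
by Lemma~\ref{lemma-sweep}. Applying the same lemma to the execution up to
the end of this sweep shows that $y$ is already owned by then, so in
Algorithm~\ref{alg-general} the register $\val[y]$ has been written. If
$y=0$, the operation is first and returns the initial value. Otherwise it
returns the common input of the preceding group. A pending owner is
assigned the response required by its place in the order.
\end{proof}

The second algorithm also extends the lower bound to base objects that are
not order-blind.

\begin{corollary}
Any deterministic implementation of long-lived general \Swap for $n$
processes from order-blind objects and $k$-valued \Swap objects has step
complexity $\Omega(n/k^4)$.
\end{corollary}
\begin{proof}
Replace each $k$-valued object by Algorithm~\ref{alg-small}, and apply
Theorem~\ref{theorem-lower}.
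\end{proof}

\section{Conclusion}

The gap between one-bit and general \Swap is inherent for deterministic,
long-lived implementations. With max registers and test-and-set bits, any
fixed number of values can be handled in constant time. With $n+1$ values
the cost is already linear in $n$, and no order-blind object reduces it by
more than a constant factor from what registers and test-and-set bits
achieve.

We have not determined the exact dependence on $k$, which for large $n$
lies between $k$ and $k^4$. The linear lower bound uses executions that may
have exponentially many operations, and we have not matched the logarithmic
bound that it gives for limited use. The proof also depends on determinism
and on measuring the slowest operation. It does not settle the amortized
cost of \Swap, or its expected cost when randomization is allowed.

\end{document}
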